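# A short proof that log-linear likelihood ratio tests and smooth tests are locally equivalent

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Claeskens and Hjort (2004) tested a density $f_0$ against log-linear expansions of slowly growing order $m$. Under local alternatives they showed that the likelihood ratio statistic is equivalent to Neyman's smooth statistic, and found their common normal limit. We give a short, self-contained proof of both results. Two applications of $\log y\le y-1$ bracket the maximised likelihood, so the maximum likelihood estimator never has to be approximated. Lindeberg's replacement argument then gives the limit law.

As in the original, the first $m$ basis functions are bounded by a number $M_m$, and the alternatives have expansions that are absolutely summable in supremum norm. The equivalence holds simultaneously for all index sets, under the original condition $M_mm^2/n^{1/2}\to0$. For the normal limit, $M_mm^{10/3}/n^{1/2}\to0$ is relaxed to $M_mm^{3/2}/n^{1/2}\to0$.

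KEY WORDS: *goodness of fit, Lindeberg's method, local alternatives, log-linear expansions, orthogonal series estimator, smooth tests*

## 1. Background, idea and summary

An independent sample $X_1,\ldots,X_n$ is to be checked against a given density $f_0$. Write $\mathrm E_0u=\int uf_0\,\mathrm dx$, and take bounded functions $1,\psi_1,\psi_2,\ldots$ that are orthonormal with respect to $f_0$. Each finite set $S$ of positive integers gives a model with densities proportional to $f_0\exp(\sum_{j\in S}a_j\psi_j)$. With $\bar\psi_j=n^{-1}\sum_{i=1}^n\psi_j(X_i)$, its log-likelihood ratio per observation is

$$\ell_S(a)=\sum_{j\in S}a_j\bar\psi_j-\log\mathrm E_0\exp\Big(\sum_{j\in S}a_j\psi_j\Big).\tag{1.1}$$

The likelihood ratio statistic and the smooth statistic of Neyman (1937) are

$$Z_{n,S}=2n\sup_a\ell_S(a)\quad\text{and}\quad T_{n,S}=\sum_{j\in S}n\bar\psi_j^2.\tag{1.2}$$

The central result of Claeskens and Hjort (2004), henceforth CH, is that these behave alike under local alternatives, even as the dimension grows. It consists of their Lemmas 2 and 6, in the numbering of the report version, and we treat this pair as their main theorem. Their proof expands the normalising constant, locates the maximiser with an argmax lemma of Hjort and Pollard (1994), and bounds the remainder there. This is done for two scales of alternatives, after which Götze's (1991) multivariate Berry–Esseen theorem supplies the normal limit.

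The general theory offers other routes. Likelihood expansions in growing dimension were developed by Portnoy (1988), Barron and Sheu (1991) and Spokoiny (2012), and through self-concordance by Bach (2010); see also Naumov, Samsonov, Spokoiny and Ulyanov (2026). Inglot and Ledwina (1996) compare the two quantities in (1.2) in their analysis of Schwarz's rule. The usual pattern is to control the curvature of the likelihood over a neighbourhood and to show that the maximiser lies inside it. A limit theorem for quadratic forms, such as the martingale-based one of Peng and Schick (2018), is then needed as well.

Our argument needs neither the curvature bounds nor the localisation. It rests on the orthogonal series estimator

$$f_0(1+h_S),\quad\text{where }h_S=\sum_{j\in S}\bar\psi_j\psi_j.\tag{1.3}$$

This has the same $\psi_j$-moments as the data, for $j\in S$. When it is positive, its Kullback–Leibler divergence from $f_0$ therefore bounds $\ell_S(a)$ from above for every $a$ at once. Inserting $a_j=\bar\psi_j$ gives a matching lower bound.

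The tools are classical. The upper bound is the easy half of the duality between likelihood and relative entropy (Csiszár, 1975), and evaluating the likelihood at the score is a standard way to get the lower bound. Closest in spirit is the work of Chardon, Pathak and Zhivotovskiy (2026, Proposition 2.2), who use that duality to compare the logistic likelihood ratio with a quadratic form. The replacement method is due to Lindeberg (1922), and was applied to squared norms of growing dimension by Xu, Zhang and Wu (2014) and Pouzo (2015). Our contribution is the short proof obtained by using (1.3) as the dual point and combining it with a plain form of Lindeberg's argument.

Section 2 states the theorem, and Sections 3 and 4 contain its entire proof. The only limit theorem quoted there is the central limit theorem for i.i.d. real variables. Section 5 applies the bracket to the AIC and BIC tests, and Section 6 comments on the growth conditions.

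## 2. The local framework and the theorem

We use $\|\cdot\|$ for the supremum norm of a function, $|\cdot|$ for Euclidean length and $\|\cdot\|_{\rm op}$ for the operator norm. Let $m=m_n$, and put $M_m=\max_{j\le m}\|\psi_j\|\ge1$. For $S=\{1,\ldots,k\}$ the statistics (1.2) are written $Z_{n,k}$ and $T_{n,k}$.

Following CH, fix constants $b_j$ with $L=\sum_{j=1}^\infty|b_j|\,\|\psi_j\|<\infty$, and let the data have density

$$f=f_0\,\frac{e^{\varepsilon g}}{\mathrm E_0e^{\varepsilon g}},\quad\text{where }g=\sum_{j=1}^\infty b_j\psi_j\ \text{ and }\ \varepsilon=r/n^{1/2}.\tag{2.1}$$

The choices $r=1$ and $r=m^{1/4}$ give their alternatives (2.1) and (4.3). Note that $\|g\|\le L$, $\mathrm E_0g=0$ and $\mathrm E_0g\psi_j=b_j$. By Bessel's inequality, $B_m=\sum_{j\le m}b_j^2\le L^2$.

THEOREM. *Let the data follow (2.1), with $L$ finite, and put $D_n=\max_{S\subseteq\{1,\ldots,m\}}|Z_{n,S}-T_{n,S}|$.*

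*(i) If $r=1$ and $M_mm^2/n^{1/2}\to0$, then $D_n\to_p0$.*

*(ii) If $r=m^{1/4}$, $m\to\infty$ and $M_mm^{3/2}/n^{1/2}\to0$, then $D_n/m^{1/2}\to_p0$, and each of*

$$\frac{Z_{n,m}-m-m^{1/2}B_m}{(2m+4m^{1/2}B_m)^{1/2}},\qquad\frac{T_{n,m}-m-m^{1/2}B_m}{(2m+4m^{1/2}B_m)^{1/2}}$$

*converges in distribution to $\mathrm N(0,1)$.*

*In both cases, with probability tending to one, the maximum likelihood estimates exist for all these sets $S$.*

Part (i) contains Lemma 2 of CH. Part (ii) contains their Lemma 6, whose two assertions have the exponents $9/4$ and $10/3$ in place of $3/2$. For a uniformly bounded basis, the range for the normal limit thus widens from $m=o(n^{3/20})$ to $m=o(n^{1/3})$.

## 3. Bracketing the likelihood ratio

In this section the data are held fixed.

LEMMA 1. *If $\|h_S\|<1$, then the supremum in (1.2) is attained, and*

$$|Z_{n,S}-T_{n,S}|\le n\,\mathrm E_0|h_S|^3\le\|h_S\|\,T_{n,S}.\tag{3.1}$$

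PROOF. Write $h=h_S$, $u=\sum_{j\in S}a_j\psi_j$ and $p=e^u/\mathrm E_0e^u$. Orthonormality gives $\mathrm E_0h=\mathrm E_0u=0$, $T_{n,S}=n\mathrm E_0h^2$, and

$$\ell_S(a)=\mathrm E_0(hu)-\log\mathrm E_0e^u=\mathrm E_0\{(1+h)\log p\}.$$

Now use $\log y\le y-1$ twice. At $u=h$ it gives $\ell_S\ge\mathrm E_0h^2-(\mathrm E_0e^h-1)$. For arbitrary $a$ it gives

$$\ell_S(a)-\mathrm E_0\{(1+h)\log(1+h)\}=\mathrm E_0\Big\{(1+h)\log\frac p{1+h}\Big\}\le\mathrm E_0(p-1-h)=0.\tag{3.2}$$

Hence

$$\mathrm E_0(h^2+1+h-e^h)\ \le\ \frac{Z_{n,S}}{2n}\ \le\ \mathrm E_0\{(1+h)\log(1+h)-h\}.\tag{3.3}$$

The two integrands are

$$\tfrac12h^2-\sum_{k\ge3}\frac{h^k}{k!}\quad\text{and}\quad\tfrac12h^2+\sum_{k\ge3}\frac{(-h)^k}{k(k-1)}.\tag{3.4}$$

Both lie within $\frac12|h|^3$ of $\frac12h^2$, since $k!\ge k(k-1)$ and $\sum_{k\ge3}1/\{k(k-1)\}=\frac12$. Multiplying by $2n$ proves (3.1).

For attainment, note that (3.2) holds for any numbers $\bar\psi_j$ with $\|h\|<1$. It therefore survives a shift of $(\bar\psi_j)_{j\in S}$ by any vector of a fixed small length $\delta>0$. The shift $\delta a/|a|$ gives $\ell_S(a)+\delta|a|\le\log2$. So the continuous function $\ell_S$ tends to $-\infty$ as $|a|\to\infty$, and has a maximum. ■

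## 4. Behaviour under local alternatives

We now prove the theorem. In both of its cases $M_mm/n^{1/2}\to0$, $\varepsilon\to0$ and $r^2\le m$. Constants in $O$-terms do not depend on $m$ or $n$.

*4.1. Two moments.* Let $\psi=(\psi_1,\ldots,\psi_m)^{\rm t}$, $b=(b_1,\ldots,b_m)^{\rm t}$ and $Y=\psi(X_1)$. Put $W=n^{-1/2}\sum_{i=1}^n\psi(X_i)$, so that $T_{n,m}=|W|^2$.

Since $g$ is bounded and $\mathrm E_0g=0$, we have $f/f_0=1+\varepsilon g+O(\varepsilon^2)$ uniformly in $x$. For a unit vector $v$, the function $u=v^{\rm t}\psi$ has $\mathrm E_0u=0$, $\mathrm E_0u^2=1$ and $\mathrm E_0|u|\le1$. Thus $\mathrm E\,v^{\rm t}Y=\varepsilon v^{\rm t}b+O(\varepsilon^2)$ and $\mathrm E(v^{\rm t}Y)^2=1+O(\varepsilon)$, uniformly in $v$. In other words,

$$|\mathrm EY-\varepsilon b|=O(\varepsilon^2)\quad\text{and}\quad\|\mathrm EYY^{\rm t}-I\|_{\rm op}=O(\varepsilon).\tag{4.1}$$

*4.2. Equivalence of the statistics.* By (4.1),

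$$\mathrm ET_{n,m}\le\mathrm E|Y|^2+n|\mathrm EY|^2=O(m+r^2)=O(m),$$

so $T_{n,m}=O_p(m)$. By Cauchy–Schwarz, every $S\subseteq\{1,\ldots,m\}$ satisfies

$$\|h_S\|\le\eta_n,\quad\text{where }\eta_n=M_m(mT_{n,m}/n)^{1/2}=O_p(M_mm/n^{1/2}).\tag{4.2}$$

The event $\eta_n<1$ has probability tending to one. On it, Lemma 1 shows that all the estimates exist and that

$$D_n\le\eta_nT_{n,m}=O_p(M_mm^2/n^{1/2}).$$

This proves (i) and the first assertion of (ii).

*4.3. The normal limit.* Let $r=m^{1/4}$, $\sigma^2=2m+4m^{1/2}B_m$ and

$$q(w)=(|w|^2-m-m^{1/2}B_m)/\sigma.$$

As $\sigma^2/(2m)\to1$ and $D_n/m^{1/2}\to_p0$, it suffices to show that $q(W)\to_d\mathrm N(0,1)$. For a standard normal $m$-vector $N$ we have

$$q(rb+N)=(|N|^2-m)/\sigma+2r\,b^{\rm t}N/\sigma\to_d\mathrm N(0,1),$$

because the first term obeys the ordinary central limit theorem and the second has mean zero and variance $O(m^{-1/2})$. It remains to prove that $\mathrm EF(W)-\mathrm EF(rb+N)\to0$, where $F=\phi\circ q$ and $\phi$ is any smooth function of compact support.

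The compact support makes the derivatives of $F$ bounded independently of the dimension. Along a unit vector $v$, the first three derivatives of $q$ are $2v^{\rm t}w/\sigma$, $2/\sigma$ and $0$. Where $q(w)$ lies in the support of $\phi$ we have $|w|^2=O(m)$, so these are $O(1)$. Near every other $w$ the function $F$ vanishes. By the chain rule, the first three directional derivatives of $F$ are bounded by a constant $K$ not depending on $n$, $w$ or $v$. Thus $|\nabla F|\le K$, $\|\nabla^2F\|_{\rm op}\le K$, and

$$\big|F(w+y)-F(w)-y^{\rm t}\nabla F(w)-\tfrac12y^{\rm t}\nabla^2F(w)\,y\big|\le K|y|^3.\tag{4.3}$$

The Gaussian vector $Y'=\varepsilon b+N$ also satisfies (4.1). Moreover $\mathrm E|Y'|^3=O(m^{3/2})$, while $\mathrm E|Y|^3\le M_mm^{1/2}\,\mathrm E|Y|^2=O(M_mm^{3/2})$. Apply (4.3) to $y=Y/n^{1/2}$ and $y=Y'/n^{1/2}$, take expectations, and compare the quadratic terms using $|\mathrm{tr}(AA')|\le m\|A\|_{\rm op}\|A'\|_{\rm op}$. Uniformly in $w$,

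$$\big|\mathrm EF(w+Y/n^{1/2})-\mathrm EF(w+Y'/n^{1/2})\big|=O\Big(\frac{\varepsilon^2}{n^{1/2}}+\frac{m\varepsilon}{n}+\frac{M_mm^{3/2}}{n^{3/2}}\Big).$$

Replace the $n$ vectors $\psi(X_i)$ in $W$ by independent copies of $Y'$, one at a time, conditioning at each step on the other summands. The final sum is distributed as $rb+N$. Adding the $n$ errors gives

$$|\mathrm EF(W)-\mathrm EF(rb+N)|=O\Big(\frac{m^{1/2}+m^{5/4}+M_mm^{3/2}}{n^{1/2}}\Big)\to0.$$

This completes the proof of the theorem. ■

## 5. Tests with order chosen by the AIC or the BIC

Take $r=1$, and let $N_1,N_2,\ldots$ be independent standard normals. For fixed $m$, the replacement argument applies to every smooth $F$ of compact support, and gives $W\to_db+N$. By part (i), for any fixed finite collection of sets $S$, we then have jointly

$$Z_{n,S}\ \text{and}\ T_{n,S}\to_dZ_S=\sum_{j\in S}(b_j+N_j)^2.\tag{5.1}$$

Write $Z_k=Z_{\{1,\ldots,k\}}$, with all statistics of order zero equal to zero.

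Because (3.1) bounds a relative error, order selection over a growing range needs only $\eta_n\to_p0$. High orders are ruled out by the following lemma, proved in the Appendix.

LEMMA 2. *Assume (2.1) with $r=1$ and $L$ finite, and let $M_mm/n^{1/2}\to0$. For each $C>1$,*

$$\lim_{k_0\to\infty}\limsup_{n\to\infty}\Pr\{\max(Z_{n,k},T_{n,k})\ge Ck\text{ for some }k_0\le k\le m\}=0.$$

PROPOSITION. *Under the assumptions of Lemma 2, let $m\to\infty$.*

*(a) If $k_n$ maximises $Z_{n,k}-Ck$ over $0\le k\le m$, where $C>1$, then $Z_{n,k_n}\to_dZ_{k^*}$. Here $k^*$ maximises $Z_k-Ck$ over $k\ge0$.*

*(b) If $k_n$ maximises $Z_{n,k}-k\log n$ over $1\le k\le m$, then $\Pr\{k_n=1\}\to1$ and $Z_{n,k_n}\to_d(b_1+N_1)^2$.*

*The same statements hold with $T_{n,k}$ in place of $Z_{n,k}$.*

PROOF. Since $\sum b_j^2<\infty$, the strong law gives $Z_k/k\to1$. So $k^*$ exists almost surely, and ties have probability zero. If both searches in (a) are stopped at a fixed $k_0$, the claim follows from (5.1) by continuous mapping. An order $k>k_0$ can win only if $Z_{n,k}\ge Ck$. By Lemma 2 and the finiteness of $k^*$, we may therefore let $k_0\to\infty$.

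For (b), Lemma 2 and (5.1) give $\max_{1\le k\le m}Z_{n,k}/k=O_p(1)$. An order $k\ge2$ can win only if $Z_{n,k}\ge(k-1)\log n\ge\frac12k\log n$, and the probability that this happens for some $k$ tends to zero. Both arguments apply unchanged to $T_{n,k}$. ■

REMARK. These are the conclusions of Lemmas 3 and 5 in CH. Those lemmas display only the growth condition $m^{5/4}/n^{1/2}\to0$, but their proofs also draw on Lemma 2 of CH, whose growth condition is stronger than ours. The proposition covers the displayed condition whenever $M_m=O(m^{1/4})$. We make no claim for unrestricted $M_m$. ■

## 6. Concluding comments

*6.1. The bracket loses nothing in part (i).* For the maximum over all subsets, $M_mm^2/n^{1/2}\to0$ cannot be relaxed to boundedness. Let $f=f_0$ be uniform on $(0,1)$, $\psi_j(x)=\sqrt2\cos(j\pi x)$ and $m\sim cn^{1/4}$ with $c>0$. Choose $S=\{j\le m\colon W_j>1\}$. The two series in (3.4) have the same cubic term, so when $\eta_n<1$,

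$$T_{n,S}-Z_{n,S}=\tfrac13n\,\mathrm E_0h_S^3+O(\eta_n^2T_{n,m}).$$

The remainder is $O_p(m^3/n)=o_p(1)$. The integrals $\mathrm E_0\psi_i\psi_j\psi_k$ are nonnegative, and equal $2^{-1/2}$ when $k=i+j$. Hence $n\mathrm E_0h_S^3\ge R_n/(2n)^{1/2}$, where $R_n$ counts the pairs $i<j$ with $i,j,i+j\in S$.

There are $(1+o(1))m^2/4$ candidate pairs. Each is counted with probability tending to $\gamma=\Pr\{N_1>1\}^3$, by the trivariate central limit theorem. The convergence is uniform over pairs, since the summands are uniformly bounded with identity covariance. The fraction counted lies in $[0,1]$ and has mean tending to $\gamma$, so it exceeds $\gamma/2$ with probability bounded away from zero. As $m^2/n^{1/2}\to c^2$, $D_n$ does not tend to zero in probability.

*6.2. Scope.* We do not claim that the condition in part (ii) is optimal. Under the null hypothesis and suitable moment conditions, Portnoy (1988) obtains a normal limit when $m^{3/2}/n\to0$. For the quadratic statistic alone, Naumov et al. (2026) give much finer Gaussian approximations. The results of CH on fixed alternatives and on parametric null families are separate from the theorem and are not treated here.

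## Appendix

*Proof of Lemma 2.* By (3.1) and (4.2), with probability tending to one, $Z_{n,k}\le(1+\eta_n)T_{n,k}$ for all $k\le m$. Since $\eta_n\to_p0$ and $C>1$ is arbitrary, it suffices to treat $T_{n,k}$. We may also take $f=f_0$. Indeed, Cauchy–Schwarz gives

$$\Pr(A)^2\le\{\mathrm E_0(f/f_0)^2\}^n\,{\Pr}_0(A)$$

for every event $A$, where $\Pr_0$ is probability under $f_0$, and $\mathrm E_0(f/f_0)^2=1+O(1/n)$.

With $V_i=(\psi_1(X_i),\ldots,\psi_k(X_i))^{\rm t}$,

$$T_{n,k}=n^{-1}\sum_i|V_i|^2+2n^{-1}\sum_{i<j}V_i^{\rm t}V_j.$$

Under $f_0$ these terms are uncorrelated. So $T_{n,k}$ has mean $k$ and variance at most $M_m^2k^2/n+2k$. For large $n$ this is at most $3k$, for all $k\le m$.

Suppose that $T_{n,k}\ge Ck$ for some $k\le m$ with $l^2\le k<(l+1)^2$, and put $k_l=\min\{(l+1)^2,m\}$. Since $T_{n,k}$ increases with $k$,

$$T_{n,k_l}-k_l\ge Cl^2-(l+1)^2.$$

For large $l$, Chebyshev's inequality bounds the probability of this by $O(l^{-2})$, uniformly in large $n$. Summing over $l\ge\lfloor k_0^{1/2}\rfloor$ proves the lemma. ■
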